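\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Query Complexity of Optimal Temperature Sampling\\
under Autoregressive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

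\begin{document}
\maketitle

\begin{abstract}
The most diverse way to decode a language model $P$ within a cross-entropy
budget is to draw whole sequences from the tempered law $P^\lambda$. Once emitted
tokens influence later conditionals, token-by-token temperature sampling no longer
does this. \emph{We determine the cost of optimal decoding under such feedback},
for a model available only through next-token queries. The cost is governed by the
distance $1/S$ from the relevant inverse temperatures to the complex zeros of the
conditional partition functions; bounded $S$ expresses the absence of a phase
transition. Our decoder, Bootstrapped Temperature Sampling (BTS), meets the budget
exactly and loses at most $\eps n$ nats over $n$ tokens using
$n^{O(S+\log\log(1/\eps))}$ queries. It needs no value function and no bound on
the model's memory. We prove a matching lower bound for $S\le\log(1/\eps)$. Thus,
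for bounded $S$, every fixed loss per token is attainable at polynomial cost, and
the cost of a vanishing total loss is $n^{\Theta(\log\log n)}$. A linear bound on
the conditional varentropy alone gives $\exp(\tilde O(\sqrt n))$ queries, which is
also tight. The method applies to any reward or Hamiltonian that is zero-free after
every prefix, where it replaces the $n^{O(\log n)}$ cost of Barvinok's
interpolation by the optimal black-box cost $n^{\Theta(\log\log n)}$.
\end{abstract}

\section{Introduction}

A decoder for a language model should produce text that is varied and that the
model finds plausible. \citet{sima2026} turned this into an optimization problem:
maximize the entropy of $n$ generated tokens while their cross-entropy against the
model $P$ stays below $\gamma n$. They showed that an adaptive temperature is nearly
optimal when the conditionals $p_1,\dots,p_n$ are \emph{exogenous}, that is, fixed
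regardless of which tokens are drawn. In a language model each token changes the
later conditionals, and they left this case open.

With feedback the optimum is $Q_\lambda(w^n)\propto P(w^n)^\lambda$. After a prefix
$x$ it draws the next token from
\begin{equation}\label{eq:tilt}
Q_\lambda(w\mid x)\ \propto\ p(w\mid x)^\lambda\sum_{y}P(y\mid xw)^\lambda ,
\end{equation}
where $y$ ranges over all completions. The sum is the difficulty. For fixed
$\lambda\ne1$ it is usually dominated by completions whose total probability under
$P$ is $e^{-\Theta(n)}$, so polynomially many ordinary rollouts will not meet
any of them.

We show that it can nevertheless be computed far below exponential cost, unless
some conditional law of the model comes close to a phase transition between the
inverse temperatures $1$ and $\lambda$. We also show that the cost is not
polynomial, even far from any phase transition.

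\paragraph{Our contributions.}
{\bf 1.} \textit{A protocol for feedback} (Section~\ref{sec:setup}). The decoder may
ask for the conditional at any prefix and is compared with the sequence-level
optimum. We measure instances by a criticality parameter $S$, which is finite for
every model with positive conditionals.

{\bf 2.} \textit{The BTS algorithm} (Theorems~\ref{thm:sample} and~\ref{thm:feasible}).
BTS alternates extrapolation in the temperature with a particle filter that removes
the extrapolation error. It is exactly feasible and loses at most $\eps n$ nats with
$n^{O(S+\log\log(1/\eps))}$ queries.

{\bf 3.} \textit{A matching lower bound} (Theorem~\ref{thm:lower}). For
$S\le\log(1/\eps)$ no decoder has an exponent of smaller order. Already at $S=1$,
every decoder with polynomially many queries loses $\Omega(n)$ nats. This covers all
decoders that see only the conditionals along their own output.

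{\bf 4.} \textit{Varentropy alone} (Theorem~\ref{thm:var}). If the conditional variance
of the log-likelihood is at most $v$ along the temperature path, then
$n^{O(\sqrt v)}$ queries suffice, and $e^{\Omega(\sqrt v)}$ can be necessary.

{\bf 5.} \textit{General rewards and Hamiltonians} (Corollary~\ref{cor:score}). Sampling
from $P\,e^{\beta F}$ for a black-box score $F$, under zero-freeness after every
prefix, has query complexity $n^{\Theta(\log\log n)}$.

\paragraph{Related work.}
The objective and formula \eqref{eq:tilt} are in \citet{sima2026}.
\citet{papagiannis2026} bound the error of ordinary temperature sampling when the
sum in \eqref{eq:tilt} barely depends on $w$. The law $Q_\lambda$ is also the target
of \emph{power sampling} for reasoning, which has been approached by Markov chains
\citep{karan2025}, rollouts \citep{ji2026} and particle filters \citep{azizi2026}.
Polynomial guarantees are known when an approximation of the sum, a value function,
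is supplied \citep{rohatgi2025,golowich2026,zhu2026}. Without guidance, reward-tilted
sampling is exponentially hard in the worst case \citep{zhu2026}. Our algorithm
builds the value function from the model itself. The principle that rough counts on a
tree can be refined to accurate ones is due to \citet{sinclair1989}, and we implement
it with a standard particle filter \citep{delmoral2004}. Recursive rollouts are a
familiar search heuristic \citep{cazenave2009}.

The use of zero-free regions comes from the interpolation method of
\citet{barvinok2016}. That method extrapolates once, from $O(\log n)$ Taylor
coefficients, and usually costs $n^{O(\log n)}$. It is polynomial on graphs of bounded
degree \citep{patel2017}, where zero-freeness in external fields also yields rapid
mixing \citep{chen2021}. \citet{yin2026} extrapolate by Lagrange interpolation from
approximate values at high temperature, as a single stage of our algorithm does.
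\citet{regts2023} bounds complex marginals by observing that they omit $0$ and $1$,
and we borrow this step. To our knowledge, the recursion that doubles the
interpolation order at each stage is new, as is the bound $n^{\Theta(\log\log n)}$ in
either direction. Our lower bound uses the small-advantage bound for set disjointness
\citep{braverman2013,goos2016}. It also uses the idea, from query composition theorems
\citep{gavinsky2019}, of simulating a subproblem until its value is needed.

Section~\ref{sec:setup} describes the protocol and Section~\ref{sec:main} gives the
algorithm and the theorems. Longer proofs are in the appendices.

\section{Setup of the Feedback Protocol}\label{sec:setup}

\paragraph{Conventions.}
Logarithms are natural, $n\ge3$, and the alphabet $\W$ has at least two tokens. A model
assigns a conditional $p(\cdot\mid x)$ to each prefix $x$ of length less than $n$, and
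$P(w^n)=\prod_t p(w_t\mid w^{t-1})$. The dependence on $x$ is arbitrary. We write $W$
for a random sequence in $\W^n$; conditioning on $x$ means that $W$ begins with $x$.

\begin{assumption}[Probability floor]\label{as:rho}
All conditionals satisfy $p(w\mid x)\ge\rho>0$. We put $L=\log(1/\rho)$.
\end{assumption}

This assumption, taken from \citet{sima2026}, is in force throughout. It implies
$|\W|\le1/\rho$.

\paragraph{The offline problem.}
For a law $Q$ on $\W^n$ let $\CE(Q)=-\E_Q\log P(W)$, and set
\[
\OPT(\gamma n)=\max\{H(Q):\CE(Q)\le\gamma n\},\qquad
Q_\lambda=\frac{P^\lambda}{Z(\lambda)},\qquad Z(\lambda)=\sum_{w^n}P(w^n)^\lambda .
\]
We fix an interval $J=[\lambda_-,\lambda_+]\subseteq[0,\Lambda]$ of inverse
temperatures with $1\in J$. In the upper bounds, $C$ and $O(\cdot)$ hide constants that
depend only on $\rho$ and $\Lambda$.

\paragraph{The protocol.}
A \emph{decoder} is a randomized algorithm, chosen before the model.
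\begin{quote}
The decoder knows $n,\W,\rho,J,\gamma$ and a tolerance $\eps$. In one \emph{query} it
names a prefix $x$ and receives $p(\cdot\mid x)$. It makes at most $N$ adaptive queries
and emits $w_1,\dots,w_n$.
\end{quote}
If $Q$ is the law of the output, the \emph{entropy loss} is $\OPT(\gamma n)-H(Q)$. The
decoder is \emph{exactly feasible} on the instance if $\CE(Q)\le\gamma n$. The online
protocol of \citet{sima2026} is the case in which only prefixes of the output are
queried. Our decoder looks ahead, but it emits tokens in order and never retracts one.

\begin{assumption}[The budget is met inside $J$]\label{as:budget}
$\CE(Q_{\lambda_+})+\eps n\le\gamma n\le\CE(Q_{\lambda_-})$.
\end{assumption}

\begin{definition}[Criticality parameter]\label{def:S}
$S(P)$ is the least $S\ge1$ such that
\[
\sum_{w\in U}\sum_y P(xwy)^z\ne0
\qquad\text{on }\ \Omega_S=\{z\in\mathbb C:\operatorname{dist}(z,J)<1/S\}
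\]
for every prefix $x$ of length less than $n$ and every nonempty $U\subseteq\W$.
\end{definition}

In statistical physics a phase transition is signalled by zeros that approach the real
axis as $n$ grows. A bound on $S(P)$ rules this out on $J$, after every prefix. The
terms of the sum lie in an open half-plane when $nL|\im z|<\pi$, so
$S(P)\le\max\{1,nL/\pi\}$ always holds. Our decoder is given an upper bound $S$ on
$S(P)$.

\section{Main Results}\label{sec:main}

We first reduce entropy loss to relative entropy. We then describe the algorithm and
show that its exponent has the optimal order.

\subsection{Offline Warm-Up: Loss as Relative Entropy}

\begin{lemma}[Gibbs variational principle]\label{lem:gibbs}
For every $\lambda\ge0$ and every law $Q$,
\[
\OPT(\gamma n)-H(Q)\ \le\ \KL(Q\|Q_\lambda)+\lambda\big(\gamma n-\CE(Q)\big),
\]
with equality if $\CE(Q_\lambda)=\gamma n$.
\end{lemma}
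\begin{proof}
Every $Q$ satisfies $H(Q)=\log Z(\lambda)+\lambda\CE(Q)-\KL(Q\|Q_\lambda)$. Hence
$\OPT(\gamma n)\le\log Z(\lambda)+\lambda\gamma n$, and $Q_\lambda$ attains this value
if $\CE(Q_\lambda)=\gamma n$. Subtract the two expressions.
\end{proof}

To sample from $Q_\lambda$ it suffices to compute the conditional free energy
\[
\psi_x(\lambda)=\log\E_P\big[P(W)^{\lambda-1}\mid x\big],
\]
because
\begin{equation}\label{eq:cond}
\log Q_\lambda(w\mid x)=\log p(w\mid x)+\psi_{xw}(\lambda)-\psi_x(\lambda).
\end{equation}
The derivative $\psi_x^{(j)}(\lambda)$ is the $j$th cumulant of $\log P(W)$ under
$Q_\lambda(\cdot\mid x)$. The only value known at the start is $\psi_x(1)=0$.

\subsection{Bootstrapped Temperature Sampling}

The algorithm combines two operations. \emph{Refinement} works at one temperature.
Given estimates of $\psi_y$ with error at most $1$ at all prefixes $y$, a particle filter
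estimates $\psi_x$ with error $n^{-C}$, at a polynomial overhead.
\emph{Extrapolation} works at one prefix. From accurate values of $\psi_x$ at $j$
temperatures, it predicts $\psi_x$ with error at most $1$ at temperatures farther away.

The $j$th cumulant is $O(n\,j!\,S^j)$, so extrapolation of order $j$ is valid up to
distance about $n^{-1/j}/S$. Suppose its nodes fill the interval reached at order $j/2$,
which has length about $n^{-2/j}/S$. Then errors at the nodes are amplified by about
$(n^{1/j})^{j}=n$, up to a factor $2^{O(j)}$, and refinement can pay for that. The order
therefore \emph{doubles} at each stage. After $O(\log\log n)$ stages it reaches $\log n$,
and from then on each stage advances $\lambda$ by $\Omega(1/S)$.

Formally, fix a power of two $k\ge2$ and numbers $M\ge1$, $\sigma>0$. Put
\begin{equation}\label{eq:b}
b_j=\frac{(2M)^{-1/j}}{2\sigma},\qquad j_i=\min\{2^i,k\},\qquad
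a_i=b_{j_0}+\dots+b_{j_i}.
\end{equation}
Let $I_i$ be the set of points between $1$ and $\lambda$ at distance at most $a_i$
from $1$.

\begin{algorithm}[H]
\caption{Bootstrapped Temperature Sampling (BTS)}\label{alg:bts}
\begin{algorithmic}[1]
\Function{Rough}{$i,x,\lambda'$}\Comment{estimates $\psi_x(\lambda')$ within $1$, for $\lambda'\in I_i$}
\State \textbf{if} $i=0$ \textbf{then return} $0$
\State \textbf{if} $\lambda'\in I_{i-1}$ \textbf{then return} \Call{Rough}{$i-1,x,\lambda'$}
\State place $j_i$ equally spaced nodes across the outermost segment of $I_{i-1}$ of length $b_{j_i/2}$
\State at each node $\lambda''$, estimate $\psi_x(\lambda'')$ by a particle filter guided by \Call{Rough}{$i-1,\cdot\,,\lambda''$}
\State \Return the value at $\lambda'$ of the polynomial interpolating these estimates
\EndFunction
\For{$t=1,\dots,n$}
\State for each $w$, compute an estimate $\ell_w$ of $\log Q_\lambda(w\mid w^{t-1})$ from refined values of $\psi$
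\State emit $w_t=w$ with probability proportional to $e^{\ell_w}$
\EndFor
\end{algorithmic}
\end{algorithm}

When $\eps$ is very small, $\ell_w$ comes directly from \eqref{eq:cond}. Otherwise we
stop the recursion early and extrapolate the left side of \eqref{eq:cond} to $\lambda$
in one step (Appendix~\ref{app:sample}). Both cases rest on the next estimate.

\begin{proposition}[Bootstrapping]\label{prop:boot}
Suppose $|\psi_x^{(j)}(\lambda')|\le j!\,M\sigma^j$ for all prefixes $x$, all $\lambda'$
between $1$ and $\lambda$, and all $j\in\{1,2,4,\dots,k\}$. Let
$D=1+\log_2k+|\lambda-1|/b_k$. For any $x$ and any $\eta,\delta\in(0,1/2)$, one can
estimate $\psi_x(\lambda)$ within $\eta$, with probability at least $1-\delta$, using at
most
\[
\big(n|\W|M2^k\big)^{C_0D}\,\eta^{-C_0}\log(1/\delta)
\]
queries, where $C_0$ is an absolute constant.
\end{proposition}

\subsection{Optimality of BTS}

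The lower bound comes first. It allows unlimited computation, and the decoder may be told
the optimal temperature.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\W=\{\pm1\}$, $\rho=1/3$, $J=[0,\Lambda]$, and fix $\lambda\in(0,\Lambda)$ with
$\lambda\ne1$. There are $c,\eps_0>0$, depending only on $\lambda$ and $\Lambda$, with
the following property. If $n^{-2}\le\eps\le\eps_0$ and $1\le S\le\log(1/\eps)$, there is
a budget $\gamma$ such that, for every decoder making at most
\[
n^{c\,(S+\log\log(1/\eps))}
\]
queries, some model $P$ has $S(P)\le S$, satisfies Assumption~\ref{as:budget} and
$\CE(Q_\lambda)=\gamma n$, and yields
\[
\KL(Q\|Q_\lambda)\ge\eps^{1/100}\,n,\qquad \TV(Q,Q_\lambda)\ge0.9 .
\]
In particular, if $\CE(Q)\le\gamma n+V$ on this model, the entropy loss is at least
$\eps^{1/100}n-\lambda V$.
\end{theorem}

The hard model is a stack of $d$ blocks of fair coin flips. A hidden linear form in each
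block sets the number of active coordinates of the next hidden form, and the last one
sets the number of biased tokens that follow. Summing over one block transforms the
weight of an active coordinate by $r\mapsto(r+1/r)/2$. This is Newton's iteration for
$\sqrt1$. It preserves the right half-plane, so no zeros appear. It squares
$(r-1)/(r+1)$, so a signal survives for about $S+\log\log(1/\eps)$ blocks. Each block
multiplies the cost of detecting the signal by $n^{\Omega(1)}$.

\begin{theorem}[Sampling guarantee for BTS]\label{thm:sample}
Let $S(P)\le S$, $\lambda\in J$ and $0<\eps\le1/16$. BTS makes at most
$\eps^{-C}n^{C(S+\log\log(1/\eps))}$ queries, and its output law satisfies
$\KL(Q\|Q_\lambda)\le\eps n$.
\end{theorem}

The temperature that matches the budget is not known in advance. Choosing it from trial
runs gives the main guarantee.

\begin{theorem}[BTS with budget calibration]\label{thm:feasible}
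Let $S(P)\le S$ and $n^{-2}\le\eps\le1/16$, and let Assumption~\ref{as:budget} hold.
Calibrated BTS makes at most $n^{C(S+\log\log(1/\eps))}$ queries and satisfies
\begin{enumerate}
\item[(i)] \emph{(Exact feasibility.)} $\CE(Q)\le\gamma n$;
\item[(ii)] \emph{(Entropy.)} $H(Q)\ge\OPT(\gamma n)-\eps n$.
\end{enumerate}
\end{theorem}

The same bounds hold for the number of operations on real numbers.
Theorems~\ref{thm:lower} and~\ref{thm:feasible} together give the following.

\begin{corollary}[The cost of optimal decoding]\label{cor:tight}
In the setting and parameter range of Theorem~\ref{thm:lower}, consider all instances
with $S(P)\le S$ that satisfy Assumption~\ref{as:budget}. The least number of queries
with which a decoder is exactly feasible and loses at most $\eps n$ on all of them is
\[
n^{\Theta(S+\log\log(1/\eps))}.
\]
For constant $S$, a loss of $1/n$ is attained with $n^{O(\log\log n)}$ queries, while an
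exactly feasible decoder with $n^{o(\log\log n)}$ queries loses $n^{0.98}$ on some
instance.
\end{corollary}

\paragraph{Closer to a phase transition.}
Proposition~\ref{prop:boot} with $k=2$ needs no information about complex zeros.

\begin{theorem}[Varentropy suffices]\label{thm:var}
Let $n^{-2}\le\eps\le1/16$ and let Assumption~\ref{as:budget} hold. Suppose a known
$v\ge1$ satisfies $\Var_{Q_\lambda}[\log P(W)\mid x]\le v$ for all $x$ and all
$\lambda\in J$. Then (i) and (ii) of Theorem~\ref{thm:feasible} can be achieved with
$n^{C\sqrt v}$ queries.
\end{theorem}

For $v=O(n)$ this is $\exp(O(\sqrt n\log n))$. It stays subexponential as long as
$v=o(n^2/\log^2n)$, and $v=O(n^2)$ holds for every model. A standard hidden-key
construction shows that both of our exponents are within a factor $O(\log n)$ of optimal,
however large $S$ and $v$ are.

\begin{proposition}\label{prop:needle}
Fix $\lambda>0$ with $\lambda\ne1$, and let $\W=\{\pm1\}$, $\rho=1/3$. There are
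$c,\ell_0>0$ such that, for every integer $\ell\in[\ell_0,n]$ and every decoder with at
most $e^{c\ell}$ queries:
(i) some model with $S(P)\le\ell$ yields $\KL(Q\|Q_\lambda)\ge cn$;
(ii) some model with all conditional varentropies at most $\ell^2$ yields
$\KL(Q\|Q_\lambda)\ge c\ell$.
\end{proposition}

\paragraph{Other tilts.}
The log-likelihood may be replaced by any score, such as a terminal reward. With $P$
uniform, the next statement concerns the Gibbs measure of an arbitrary Hamiltonian.

\begin{corollary}\label{cor:score}
Fix $\beta>0$, and let $F:\W^n\to[-nL,nL]$ be given by an evaluation oracle. Suppose
$S\ge1$ and $\E_P[e^{zF(W)}\mid x]\ne0$ for all prefixes $x$ and all $z$ at distance less
than $1/S$ from $[0,\beta]$. For $\delta\in(0,1/2)$, one can sample from the law
proportional to $Pe^{\beta F}$ within total variation $\delta$, and estimate
$\log\E_Pe^{\beta F}$ within $\delta$ with probability $3/4$, using
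$\delta^{-C}n^{C(\beta S+\log\log n)}$ queries. Sampling within total variation $1/2$
requires $n^{\Omega(\log\log n)}$ queries in the worst case, even for $S=1$ and $P$
uniform on $\{\pm1\}^n$.
\end{corollary}

\paragraph{When Is the Criticality Parameter $S$ Small?}
The following classes have $S(P)$ bounded independently of $n$. The third allows
dependence at any distance and on any number of earlier tokens.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(i)] If the conditionals are exogenous, then $S(P)\le\max\{1,L/\pi\}$.
\item[(ii)] If $P$ is Markov of order $k\ge1$, not necessarily homogeneous, then
$S(P)\le8kL\rho^{-2k(\Lambda+1)}$.
\item[(iii)] Suppose $\log P(w^n)=\mathrm{const}+\sum_th_t(w_t)+\sum_{I\subseteq[n]}\phi_I(w_I)$,
where $\|h_t\|_\infty\le B$ and
$\sum_{I\ni t}2^{|I|}\|\phi_I\|_\infty\le\frac1{20(\Lambda+1)}$ for every $t$. Then
$S(P)\le\max\{1,40B\}$.
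\end{enumerate}
\end{proposition}

BTS is not told the structure. Moreover, $S(P)$ is unchanged if the tokens are permuted
by a different permutation after each prefix, although this generally destroys all three
descriptions.

\begin{remark}[Scope]
Both $S$ and $v$ are worst cases over prefixes, and we do not know their values for
trained language models. A large value does not make an individual model hard: an equal
mixture of two i.i.d.\ sources with different entropies has $v=\Theta(n^2)$. Our exponents
have large constants, and we do not propose BTS as a practical decoder.
\end{remark}

\section{Concluding Remarks}

Under autoregressive feedback, no decoder that sees only its own trajectory has sublinear
entropy loss on all models with bounded $S$. With lookahead, the loss can be made
negligible on all of them, at cost $n^{\Theta(\log\log n)}$. Three questions remain.
Can zero-freeness at all prefixes be weakened to a condition on typical prefixes? What is
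the order of the exponent when $S>\log(1/\eps)$? How large is $S$ for trained models at
the temperatures in common use?

\appendix

\section{Basic Facts}

\begin{lemma}[Cumulants]\label{lem:cum}
Let $S(P)\le S$. For all $x$, all $j\ge1$ and all $\lambda\in J$,
\[
|\psi_x^{(j)}(\lambda)|\le j!\,2nL\,S^{j}.
\]
Moreover $0\le\psi_x''(\lambda)\le8nLS$ for real $\lambda$ within $1/(2S)$ of $J$.
\end{lemma}
\begin{proof}
The function $\E_P[P(W)^{z-1}\mid x]=P(x)^{-1}\sum_yP(xy)^z$ has no zeros on the convex set
$\Omega_S$, so $\psi_x$ extends holomorphically there. Suppose the open disc of radius $r$
about a real $\lambda$ lies in $\Omega_S$. Since $|\log P|\le nL$, we have
$\re(\psi_x(z)-\psi_x(\lambda))\le nLr$ on that disc. Carath\'eodory's coefficient inequality
gives $|\psi_x^{(j)}(\lambda)|/j!\le2nLr^{1-j}$. Take $r=1/S$ for the first claim and
$r=1/(2S)$ for the second, noting that $\psi_x''$ is a variance.
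\end{proof}

\begin{lemma}[Interpolation weights]\label{lem:lag}
Let $j\ge2$ equally spaced nodes span an interval of length $h$, and let $u$ be within $R$ of
every node. If each value at the nodes changes by at most $\eta$, the interpolating polynomial
changes at $u$ by at most $(2eR/h)^{j-1}\eta$.
\end{lemma}
\begin{proof}
For $0\le i<j$, the $i$th Lagrange weight has modulus at most
$(R(j-1)/h)^{j-1}/(i!\,(j-1-i)!)$. These bounds sum to $(2R(j-1)/h)^{j-1}/(j-1)!$, and
$(j-1)^{j-1}/(j-1)!\le e^{j-1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:boot}}

Call $\lambda'$ \emph{$T$-accessible}, where $T\ge1$, if some procedure, given any $x$, makes at
most $T$ queries and returns $\psi_x(\lambda')$ within $1$ with probability at least $3/4$.

\begin{lemma}[Refinement]\label{lem:refine}
If $\lambda'$ is $T$-accessible and $\eta,\delta\in(0,1/2)$, then any $\psi_x(\lambda')$ can be
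estimated within $\eta$, with probability at least $1-\delta$, using
$T(n|\W|/\eta)^{C_1}\log(1/\delta)$ queries. Here $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $h(y)=e^{\psi_y(\lambda')}$. Then $h(y)=\sum_wp(w\mid y)h(yw)$, and on a complete sequence
$h$ is computed exactly with $n$ queries. Suppose first that we have a fixed table $\hat h$ such
that $r=h/\hat h$ takes values in $[1/e,e]$ and equals $1$ on complete sequences.

Start $K=\lceil64e^2n/\eta^2\rceil$ particles at $x$. In step $t$, given particles
$y_1,\dots,y_K$, let
\[
G_t=\frac1K\sum_{i,w}p(w\mid y_i)\frac{\hat h(y_iw)}{\hat h(y_i)} .
\]
Draw $K$ new particles independently, taking $y_iw$ with probability proportional to its summand.
Let $Y_t$ be $\hat h(x)G_1\cdots G_t$ times the average of $r$ over the particles after step $t$.
Then $Y_0=h(x)$. The final value $Y$ is computable, since $r=1$ at the end.

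Given the past, the mean of $r$ at a new particle is $(KG_t)^{-1}\sum_ir(y_i)$, so $Y_t$ is a
martingale. Any variable $r\in[1/e,e]$ satisfies $\E r^2\le e\,\E r\le e^2(\E r)^2$. Therefore
$\E Y_t^2\le(1+e^2/K)\E Y_{t-1}^2$, and
\[
\Var\big(Y/h(x)\big)\le(1+e^2/K)^n-1\le2e^2n/K\le\eta^2/32 .
\]
By Chebyshev's inequality, $|Y/h(x)-1|\le\eta/2$ with probability at least $7/8$. In that case
$|\log Y-\psi_x(\lambda')|\le\eta$.

A run consults at most $nK|\W|+1$ entries of the table. We create each entry when it is first
needed and store it. Complete sequences get their exact values. For other prefixes,
$\log\hat h$ is the median of $O(\log(nK|\W|))$ calls of the given procedure. With probability at
least $7/8$, every entry created is accurate. For the analysis, draw all entries in advance and
replace each inaccurate one by the true value. The preceding paragraph applies conditionally on
this corrected table. The run on it coincides with the actual run unless the latter meets an
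inaccurate entry. Thus a run succeeds with probability at least $3/4$. Return the median of
$O(\log(1/\delta))$ independent runs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
On $I_0$ we have $|\psi_x|\le M\sigma b_1=1/4$, so its points are $1$-accessible. Suppose the points
of $I_{i-1}$ are $T$-accessible. Let $\lambda'\in I_i\setminus I_{i-1}$ and $j=j_i$. The numbers
$b_j$ increase with $j$, so $a_{i-1}\ge b_{j/2}$ and the nodes of Algorithm~\ref{alg:bts} lie in
$I_{i-1}$. Each is within $b_j+b_{j/2}\le2b_j$ of $\lambda'$. With exact values at the nodes,
Lagrange's remainder formula bounds the error at $\lambda'$ by
\[
M\sigma^j(2b_j)^j=\tfrac12 .
\]
Since $b_j/b_{j/2}=(2M)^{1/j}$, Lemma~\ref{lem:lag} shows that errors at the nodes are amplified
by at most
\[
\big(4e(2M)^{1/j}\big)^{j-1}\le2M(4e)^k .
\]
Apply Lemma~\ref{lem:refine} at each node with accuracy $1/(4M(4e)^k)$ and failure probability
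$1/(4k)$. The total error is then at most $1$ with probability at least $3/4$. Hence the points of
$I_i$ are $T(n|\W|M2^k)^{C_2}$-accessible, for an absolute constant $C_2$.

For $i\ge\log_2k$ we have $a_i\ge(i-\log_2k+1)b_k$. So $\lambda\in I_i$ for some $i\le D-1$. One
more application of Lemma~\ref{lem:refine} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\begin{proof}
We may assume $\lambda\ne1$. By Lemma~\ref{lem:cum}, Proposition~\ref{prop:boot} applies with
$M=2nL$, $\sigma=S$ and every $k$.

\textbf{Step 1: reduction to one conditional.}
It suffices to estimate each $\log Q_\lambda(w\mid x)$ within $\eps/4$, with failure probability at
most $\eps/(2nL(\Lambda+1)|\W|)$. If all estimates at $x$ succeed, the normalized distribution $q$
satisfies $\KL(q\|Q_\lambda(\cdot\mid x))\le\eps/2$. In any case this divergence is at most
$nL(\Lambda+1)$, because $Q_\lambda(w^n)\ge\rho^{\Lambda n}|\W|^{-n}\ge\rho^{(\Lambda+1)n}$. Its
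expectation is therefore at most $\eps$. We use fresh randomness for each token, so
$Q(\cdot\mid x)=\E q$. Convexity and the chain rule give $\KL(Q\|Q_\lambda)\le\eps n$.

Set
\[
\theta=e^{-4S|\lambda-1|},\qquad B=\frac{12(168+L)}{\theta^2},
\]
and let $k$ be the least power of two with $k\ge\frac2\theta\log\frac{16B}{\theta\eps}$. Then
$\log k=O(S+\log\log(1/\eps))$.

\textbf{Step 2: the case $k>\log n$.}
Apply Proposition~\ref{prop:boot} with $k$ replaced by the least power of two $k'\ge\log n$. Then
$2^{k'}=n^{O(1)}$ and $(2M)^{1/k'}=O(1)$. Hence $D=O(S+\log k')=O(S+\log k)$. Estimating both free
energies in \eqref{eq:cond} within $\eps/8$ gives the stated bound.

\textbf{Step 3: a bounded analytic function.}
From now on $k\le\log n$. Fix $x$ and $w$, and define
\[
g(z)=\frac{\sum_yP(xwy)^z}{\sum_{w'}\sum_yP(xw'y)^z},\qquad
\varphi(t)=1+\frac{\operatorname{sign}(\lambda-1)}{4S}\log\frac1{1-t}.
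\]
Definition~\ref{def:S}, with $U=\W$, $\{w\}$ and $\W\setminus\{w\}$, shows that $g$ is holomorphic
on $\Omega_S$ and omits $0$ and $1$. We have $\varphi(0)=1$ and $\varphi(t^*)=\lambda$, where
$t^*=1-\theta$. For $|t|\le1-\theta/4$, the number $\log\frac1{1-t}$ has real part in
$[-\log2,\,4S|\lambda-1|+\log4]$ and imaginary part in $(-\pi/2,\pi/2)$. Its distance from
$[0,4S|\lambda-1|]$ is less than $4$, so $\varphi(t)\in\Omega_S$.

Schottky's theorem, in the form of \citet{ahlfors1938}, says that a holomorphic function $G$ on the
unit disc that omits $0$ and $1$ satisfies
\[
\log|G(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\big(7+\max\{0,\log|G(0)|\}\big).
\]
Apply this to $G(\zeta)=g(\varphi((1-\theta/4)\zeta))$, for which $G(0)=p(w\mid x)\in[\rho,1]$. Let
$f=\log(g\circ\varphi)$, with $f(0)$ real. We obtain $\re f\le168/\theta$ on $|t|\le1-\theta/3$. Since
$|f(0)|\le L$, the Borel--Carath\'eodory theorem gives $|f|\le B$ on $|t|\le r:=1-\theta/2$.

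\textbf{Step 4: the last extrapolation.}
We want $f(t^*)=\log Q_\lambda(w\mid x)$. Put $t_0=(2M)^{-1/k}/2$. For $0\le t\le\min\{t_0,t^*\}$, the
point $\varphi(t)$ lies between $1$ and $\lambda$, and $|\varphi(t)-1|\le2t_0/(4S)\le b_k$. By
\eqref{eq:cond} and Proposition~\ref{prop:boot} with $D\le2+\log_2k$, we can estimate $f(t)$ within
$\eta$ using $n^{O(\log k)}\eta^{-C_0}\log(1/\delta)$ queries. If $t^*\le t_0$, we are done.

Otherwise let $\Pi$ interpolate $f$ at $k$ equally spaced nodes $t_1,\dots,t_k$ spanning $[0,t_0]$.
Hermite's formula reads
\[
f(t^*)-\Pi(t^*)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{f(\zeta)}{\zeta-t^*}
\prod_{l=1}^k\frac{t^*-t_l}{\zeta-t_l}\,d\zeta .
\]
Each factor of the product has modulus at most $(t^*-t_l)/(r-t_l)\le t^*/r\le1-\theta/2$. So
\[
|f(t^*)-\Pi(t^*)|\le\frac{2B}\theta e^{-k\theta/2}\le\frac\eps8 .
\]
By Lemma~\ref{lem:lag}, errors at the nodes are amplified by at most
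$(2e/t_0)^{k-1}\le2M(4e)^k=n^{O(1)}$. Accuracy $\eta=\eps/(16M(4e)^k)$ at the nodes thus gives total
error at most $\eps/4$. Dividing the failure probability of Step~1 among the $k$ nodes, the total
number of queries is $\eps^{-O(1)}n^{O(\log k)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

\begin{proof}
Let $\xi=\eps/(11\Lambda)$ and $\eps'=\xi^2/(16LS)\le\xi$. Let $\hat Q_\lambda$ be the output law of
Theorem~\ref{thm:sample} at tolerance $\eps'$. Write $c(\lambda)=\CE(Q_\lambda)/n$ and
$\hat c(\lambda)=\CE(\hat Q_\lambda)/n$. If $\psi$ is the free energy of the empty prefix, then
$c=-\psi'/n$, so $-8LS\le c'\le0$ on $J$.

\textbf{Step 1: the cross-entropies are close.}
For $|s|\le1/(2S)$, the Donsker--Varadhan inequality and Lemma~\ref{lem:cum} give
\[
sn\big(\hat c(\lambda)-c(\lambda)\big)
\le\KL(\hat Q_\lambda\|Q_\lambda)+\psi(\lambda-s)-\psi(\lambda)+s\psi'(\lambda)
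\le\eps'n+4nLSs^2 .
\]
Taking $s=\pm\xi/(8LS)$, we conclude that for all $\lambda\in J$,
\begin{equation}\label{eq:close}
\KL(\hat Q_\lambda\|Q_\lambda)\le\xi n,\qquad|\hat c(\lambda)-c(\lambda)|\le\xi .
\end{equation}

\textbf{Step 2: calibration.}
Take a grid in $J$ that contains both endpoints and has spacing at most $\xi/(8LS)$, so that $c$
changes by at most $\xi$ between neighbors. At each grid point, average $-\frac1n\log P(W)\in[0,L]$
over independent trial runs of $\hat Q_\lambda$. By Hoeffding's inequality, $(S/\xi)^{O(1)}$ runs in
all estimate every $\hat c(\lambda)$ within $\xi$, except with probability $\xi/L$. Let $\hat\lambda$ be
a grid point whose estimate lies in $[\gamma-8\xi,\gamma-3\xi]$, or $\lambda_+$ if there is none. Emit a
fresh sample of $\hat Q_{\hat\lambda}$.

By Assumption~\ref{as:budget}, $11\xi\le\gamma\le L$ and some grid point has
$c\in[\gamma-6\xi,\gamma-5\xi]$. If all estimates are accurate, that point is eligible, and so
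$\hat c(\hat\lambda)\in[\gamma-9\xi,\gamma-2\xi]$. Otherwise $\hat c(\hat\lambda)\in[0,L]$. The output law
$Q=\E\hat Q_{\hat\lambda}$ therefore satisfies
\[
(\gamma-10\xi)n\le\CE(Q)\le(\gamma-\xi)n,
\]
which proves (i). Concavity of entropy, Lemma~\ref{lem:gibbs} and \eqref{eq:close} give
\[
\OPT(\gamma n)-H(Q)\le\xi n+\Lambda n\,\E\big[\gamma-\hat c(\hat\lambda)\big]_+
\le\xi n+10\Lambda\xi n\le\eps n ,
\]
which is (ii). Finally $1/\eps'\le(nS)^{O(1)}\le n^{O(S)}$ and
$\log\log(1/\eps')=O(S+\log\log(1/\eps))$. The query bound follows.
\end{proof}

\section{Proof of the Lower Bound, Theorem~\ref{thm:lower}}\label{app:lower}

Call a token \emph{fair} if its conditional is $(1/2,1/2)$ and \emph{biased} if it is $(1/3,2/3)$. The
ratio of the tempered mass of a biased token to that of a fair one is
\[
\chi(z)=\tfrac12\big((2/3)^z+(4/3)^z\big).
\]
On the real line $\chi$ is strictly convex with $\chi(0)=\chi(1)=1$. Hence
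$c_0:=|\log\chi(\lambda)|>0$. Set
\[
A=\log(1/\eps),\qquad c_1=\min\{c_0/2,10^{-3}\},\qquad s=\lfloor S\rfloor,\qquad
d=\lfloor c_1(S+\log A)\rfloor .
\]
We have $S\le A\le2\log n$, so a small $\eps_0$ makes both $A$ and $n$ large. In particular
$2\le d\le2c_1A$, and
\begin{equation}\label{eq:par}
3^{d+1}s\le e^{A/400},\qquad 2^de^{-c_0s}\le\sqrt A .
\end{equation}
Let $m$ be the largest even integer at most $n/(3^{d+1}s)$. Then $m\ge ne^{-A/400}/2\ge n^{0.99}$. Put
\[
K_j=3^{d-j}m,\qquad \Delta=n^{0.6},\qquad q=\lceil n^{0.1}\rceil,\qquad
\zeta=2e^{-n^{0.2}/2},\qquad N=\lfloor n^{0.04d}\rfloor .
\]
We treat decoders with at most $N$ queries, which gives the theorem with $c=c_1/50$.

\paragraph{The construction.}
A \emph{label} at level $j$ is an even integer $k$ with $|k|\le K_j/2$. We define a random model of
level $j$ and label $k$.
\begin{itemize}
\item At level $0$, there are $s(K_0+k)$ biased tokens, followed by fair tokens until the end of the
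sequence.
\item At level $j\ge1$, draw $a$ uniformly among the vectors in $\{0,\pm1\}^{2K_j}$ with exactly
$K_j+k$ nonzero entries. The first $2K_j$ tokens are fair. For each value $x$ of this block, the model
continues as an independently drawn model of level $j-1$ and label $\langle a,x\rangle$, called
\emph{child} $x$.
\end{itemize}
The number $\langle a,x\rangle$ is even and has modulus at most $3K_j/2=K_{j-1}/2$, so it is a valid
label. The instance is a model of level $d$ and label $0$. Its $d$ fair blocks and its biased tokens
occupy at most $3sK_0\le n$ positions.

\paragraph{Partition functions.}
Define
\[
r_0(z)=\chi(z)^s,\qquad r_j=\tfrac12\big(r_{j-1}+r_{j-1}^{-1}\big),\qquad
u_j=\frac{r_j-1}{r_j+1},\qquad\text{so that }u_j=u_{j-1}^2 .
\]
If $|\im z|<1/s$, both terms of $\chi(z)$ have argument of modulus below $\log(3/2)/s$. Hence
$\re r_0>0$, and by induction $\re r_j>0$ for all $j$.

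Let $\tilde Z_x=2^{(z-1)(n-|x|)}\sum_yP(y\mid x)^z$. Before a fair token, $\tilde Z$ is the average of its
values at the two extensions. At the start of a model of level $j$ and label $k$,
\begin{equation}\label{eq:Z}
\tilde Z=r_j^{\,k}\prod_{i\le j}r_i^{K_i}.
\end{equation}
This is clear for $j=0$. The induction step is the identity
$2^{-2K_j}\sum_xr_{j-1}^{\langle a,x\rangle}=r_j^{K_j+k}$. Averaging over only the remaining coordinates
of a block shows that, at \emph{every} prefix, $\tilde Z$ is a product of integer powers of
$\chi,r_0,\dots,r_d$. It is therefore nonzero for $|\im z|<1/s$. As the alphabet is binary, $S(P)\le s\le S$.

By \eqref{eq:Z}, $Z(z)$ is the same for all instances, and so is $\gamma:=\CE(Q_\lambda)/n$. Given the
$d$ fair blocks, there are at least $sK_0/2\ge n/12$ biased tokens, and they are independent under every
$Q_{\lambda'}$. Thus $-\frac{d}{d\lambda'}\CE(Q_{\lambda'})=\Var_{Q_{\lambda'}}[\log P]=\Omega(n)$ on $J$. Since
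$\lambda<\Lambda$, Assumption~\ref{as:budget} holds for small $\eps_0$.

\paragraph{The optimum correlates with the top vector.}
Let $a$ be the vector at level $d$. Let $G$ be the event that the first block $x$ satisfies
$|\langle a,x\rangle|\le\Delta$. By \eqref{eq:Z}, the law of $x$ under $Q_\lambda$ is proportional to
$r_{d-1}(\lambda)^{\langle a,x\rangle}$. So the $m$ nonzero terms $a_ix_i$ are i.i.d.\ signs with mean
$\beta=2u_{d-1}/(1+u_{d-1}^2)$, evaluated at $\lambda$. Here $|u_0|=\tanh(c_0s/2)$, whence
$\log(1/|u_0|)\le2e^{-c_0s}/(1-e^{-c_0})$. By \eqref{eq:par},
\[
\beta^2\ge|u_0|^{2^d}\ge e^{-O(\sqrt A)}\ge e^{-A/400}.
\]
Therefore $|\beta|m\ge\beta^2m\ge\eps^{1/200}n/2\ge n^{0.99}/2\ge2\Delta$. Hoeffding's inequality gives
\begin{equation}\label{eq:G}
Q_\lambda(G)\le e^{-\beta^2m/8}\le\exp\big(-\eps^{1/200}n/16\big).
\end{equation}
The rest of the proof shows that the decoder's output falls in $G$ with probability $1-o(1)$.

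\paragraph{Adjacent labels.}
Let $\K$ be the set of even integers in $[-\Delta,\Delta]$. Fix a level $j\ge1$. A \emph{read} of the
vector $a$ returns $\langle a,x\rangle$ for a chosen block $x$. For a list $\omega$ of reads and answers,
let $\pi_k(\omega)$ be the probability, under label $k$, that $a$ is consistent with $\omega$. For each
fixed $x$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(\langle a,x\rangle\notin\K\big)\le\zeta .
\end{equation}

\begin{lemma}\label{lem:adj}
Let $k-2,k\in\K$. For any deterministic adaptive strategy with at most $q$ reads, the transcripts under
labels $k$ and $k-2$ have total variation distance at most $\alpha=O(n^{-0.89}\log n)$.
\end{lemma}

This follows from the disjointness bound of \citet{braverman2013}. We include a direct argument along the
lines of \citet{baryossef2004} and \citet{goos2016}.

\begin{proof}
Let $K=K_j+k$ and $m'=\lfloor K_j/4\rfloor$. Alice holds $u\in\{0,1\}^{m'}$ and Bob holds
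$v\in\{0,1\}^{m'}$. They form the vectors
\[
(u,\ \mathbf1-u,\ \mathbf0,\ 1^{K-2m'}),\qquad(v,\ \mathbf0,\ \mathbf1-v,\ 0^{K-2m'}),
\]
and pad them with zeros to length $2K_j$. Both apply the same public, uniformly random signed
permutation. The difference $a$ of their vectors is then uniform among those with
$K-2\langle u,v\rangle$ nonzero entries. They perform a read by each announcing one inner product. Given
the public coins, the conversation has entropy at most $H_0=2q\log(2n+1)$.

Fix a set of read transcripts, with probabilities $p_0$ and $p_1$ under labels $k$ and $k-2$. Draw
independent fair bits $B_i,D_i$, and let $(u_i,v_i)$ be $(B_i,0)$ if $D_i=0$ and $(0,B_i)$ otherwise. By
independence, for some $i$ the mutual information between $B_i$ and the conversation, given $D$ and the
public coins, is at most $H_0/m'$.

Now fix $(u_i,v_i)=(b,b')$ and keep the other coordinates random. Let $\Pi_{bb'}$ be the joint law of the
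conversation, the public coins and $(D_l)_{l\ne i}$. The mutual information above is the average of the
Jensen--Shannon divergences of $(\Pi_{00},\Pi_{10})$ and $(\Pi_{00},\Pi_{01})$. Such a divergence is at
least $\frac14\|\sqrt\Pi-\sqrt{\Pi'}\|_2^2$, so the triangle inequality gives
\[
\|\sqrt{\Pi_{10}}-\sqrt{\Pi_{01}}\|_2^2\le16H_0/m'.
\]
Given $(D_l)_{l\ne i}$, the remaining inputs of the two players are independent. The rectangle property of
protocols thus gives $\Pi_{00}\Pi_{11}=\Pi_{10}\Pi_{01}$ pointwise. By the inequality of arithmetic and
geometric means,
\[
\Pi_{10}+\Pi_{01}-\Pi_{00}-\Pi_{11}\le\big(\sqrt{\Pi_{10}}-\sqrt{\Pi_{01}}\big)^2 .
\]
The left side sums to $p_0-p_1$ over the chosen set and to $p_1-p_0$ over its complement. Hence
$|p_0-p_1|\le16H_0/m'=O(n^{-0.89}\log n)$.
\end{proof}

\paragraph{Answering reads without the label.}
Define $\underline\pi(\emptyset)=1$ and
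\[
\underline\pi\big(\omega,(x,y)\big)=\underline\pi(\omega)\min_{k\in\K}\pi_k(y\mid\omega,x),
\]
with the value $0$ if $\underline\pi(\omega)=0$. Then $\underline\pi\le\pi_k$ for all $k\in\K$. Put
$\hat\pi(\omega)=[\underline\pi(\omega)-N\zeta]_+$ if $\omega$ has at most $q$ reads, and $\hat\pi(\omega)=0$
otherwise. The map $t\mapsto[t-N\zeta]_+$ is nondecreasing and superadditive on $[0,\infty)$, so
$\sum_y\hat\pi(\omega,(x,y))\le\hat\pi(\omega)$.

The \emph{reader} is the following procedure, which knows neither $a$ nor $k$. When started, it aborts
with probability $N\zeta$. After history $\omega$, it answers a read $x$ by $y$ with probability
$\hat\pi(\omega,(x,y))/\hat\pi(\omega)$, and it aborts with the remaining probability. It gives the answers
in $\omega$ with probability $\hat\pi(\omega)$. By \eqref{eq:tail}, all its answers lie in $\K$.

\begin{lemma}\label{lem:reader}
Against any randomized strategy, the reader aborts at a read with probability at most
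$2n^{-0.1}\,\E[\text{number of reads attempted}]$.
\end{lemma}
\begin{proof}
Condition on surviving the start. By averaging, we may take a deterministic strategy that makes at least
one read. Follow its first $q$ reads. The $\underline\pi$-mass lost at any one step is
\[
\sum_\omega\underline\pi(\omega)\Big(1-\sum_y\min_{k\in\K}\pi_k(y\mid\omega)\Big)
\le\sum_{k:\,k-2,k\in\K}\ \sum_\omega\pi_k(\omega)\,
\TV\big(\pi_k(\cdot\mid\omega),\pi_{k-2}(\cdot\mid\omega)\big),
\]
where $\omega$ runs over the histories before that step with $\underline\pi(\omega)>0$. Each inner sum is at
most the distance between the two transcript laws before the step plus the distance after it. By
Lemma~\ref{lem:adj} this is at most $2\alpha$. There are at most $(2n+1)^q$ final transcripts, and passing to
$\hat\pi$ loses at most $N\zeta$ on each. Since $N=e^{O(\log^2n)}$, the probability of aborting within $q$
reads is at most
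\[
2q|\K|\alpha+N\zeta(2n+1)^q=O(n^{-0.19}\log n)\le n^{-0.1}.
\]
By Markov's inequality, a further read is attempted with probability at most $1/q\le n^{-0.1}$ times the
expected number of reads. That expectation is at least $1$, and the claim follows.
\end{proof}

\paragraph{Composing the levels.}
For a list $\tau$ of model queries and answers, let $\mu_{j,k}(\tau)$ be the probability that a model of
level $j$ and label $k$ gives those answers. A \emph{simulator} receives queries one at a time and either
answers or aborts. Let $\nu(\tau)$ be the probability that it gives the answers in $\tau$ to the queries in
$\tau$. We say that it \emph{hides level $j$ at rate $\eta$} if
\begin{enumerate}
\item[(a)] $\nu(\tau)\le\mu_{j,k}(\tau)$ for all $k\in\K$ and all $\tau$ with at most $N$ queries;
\item[(b)] against any randomized strategy with at most $N$ queries,
$\Pr(\text{abort})\le\eta\,\E[\text{number of queries}]$.
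\end{enumerate}
In (b) the interaction ends at an abort, and the aborted query is counted.

Such a simulator can be \emph{completed} if it is told $k\in\K$ when it aborts. From then on, after history
$\tau$, it answers a query $x$ by $y$ with probability proportional to $(\mu_{j,k}-\nu)(\tau,(x,y))$. We
claim that it produces $\tau$, having aborted, with probability $(\mu_{j,k}-\nu)(\tau)$. If this holds for
$\tau$, the total mass that must answer $x$ by the new rule is
\[
(\mu_{j,k}-\nu)(\tau)+\nu(\tau)-\sum_y\nu(\tau,(x,y))=\sum_y(\mu_{j,k}-\nu)(\tau,(x,y)),
\]
and the claim follows by induction. So the completed simulator has exactly the law $\mu_{j,k}$.

\begin{lemma}\label{lem:hide}
Each level $j\le d$ can be hidden at rate $\eta_j=n^{-0.09j}+2N\zeta$.
\end{lemma}
\begin{proof}
At level $0$, abort at the first query. For $j\ge1$, start a reader when the first query arrives. Answer
queries that end inside the fair block by $(1/2,1/2)$. Pass queries to child $x$ to an independent copy of
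the simulator for level $j-1$. When that copy aborts, ask the reader for the read $x$, and complete the copy
with the answer as its label. Abort only if the reader aborts.

\emph{Property (b).} Until a given copy aborts, the rest of the system is a randomized strategy for it. So
the copy aborts with probability at most $\eta_{j-1}$ times the expected number of queries it receives.
Summing over children, $\E[\text{reads}]\le\eta_{j-1}\E[\text{queries}]$. The rest of the system is also a
randomized strategy for the reader. By Lemma~\ref{lem:reader}, and counting the abort at the start,
\[
\Pr(\text{abort})\le\big(N\zeta+2n^{-0.1}\eta_{j-1}\big)\E[\text{queries}]\le\eta_j\,\E[\text{queries}].
\]

\emph{Property (a).} Fix $k\in\K$ and a nonempty $\tau$ with $\nu(\tau)>0$. Let $X$ be the set of children
queried in $\tau$, so $|X|\le N$, and let $\tau_x$ be the part of $\tau$ addressed to child $x$. Call $a$
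\emph{good} if $\langle a,x\rangle\in\K$ for all $x\in X$. By \eqref{eq:tail}, $a$ is good except with
probability $N\zeta$. Hence, for every $\omega$,
\begin{equation}\label{eq:dom}
\hat\pi(\omega)\le[\pi_k(\omega)-N\zeta]_+\le\Pr(a\text{ is good and consistent with }\omega).
\end{equation}
Give the procedure the queries of $\tau$, and feed its reads the answers in $\omega$. Let $c(\omega)$ be the
probability, over the coins of the copies, that it makes exactly the reads in $\omega$ and gives the answers
in $\tau$. The reader's coins are independent, so $\nu(\tau)=\sum_\omega c(\omega)\hat\pi(\omega)$.

If the reads are answered instead by a fixed good $a$, the completed copies are independent and exact.
Therefore
\[
\sum_{\omega\text{ consistent with }a}c(\omega)=\prod_{x\in X}\mu_{j-1,\langle a,x\rangle}(\tau_x).
\]
Together with \eqref{eq:dom}, this gives
\[
\nu(\tau)\le\E\Big[\mathbf1\{a\text{ good}\}\prod_{x\in X}\mu_{j-1,\langle a,x\rangle}(\tau_x)\Big]
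\le\mu_{j,k}(\tau).\qedhere
\]
\end{proof}

\paragraph{Conclusion.}
Run the decoder with the children of the top level replaced by independent simulators for level $d-1$, and
stop if one aborts. By (b), and because $d\ge2$, this happens with probability at most
\[
N\eta_{d-1}\le n^{0.09-0.05d}+2N^2\zeta=o(1).
\]
Fix the decoder's coins and a complete transcript $\tau$ without abort. The children queried, together with
the first block of the output, form a fixed set of at most $N+1$ blocks. With probability at least
$1-(N+1)\zeta$, the top vector gives all of them labels in $\K$. For each such vector, the output lies in $G$,
and by (a) the transcript $\tau$ is at least as likely in the true interaction as in the simulated one.

Summing over $\tau$ and the coins, the average of $Q(G)$ over instances is $1-o(1)$. Choose an instance with
$Q(G)\ge0.95$. By \eqref{eq:G}, $\TV(Q,Q_\lambda)\ge0.9$. By data processing,
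\[
\KL(Q\|Q_\lambda)\ge Q(G)\log\frac1{Q_\lambda(G)}-\log2\ge\frac{\eps^{1/200}n}{32}\ge\eps^{1/100}n .
\]
The statement about entropy loss is the equality case of Lemma~\ref{lem:gibbs}.\qed

\section{Proofs of Theorem~\ref{thm:var}, Proposition~\ref{prop:needle} and Corollary~\ref{cor:score}}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We may assume $v\le(nL)^2$. Take $k=2$, $M=2(nL)^2/v$ and $\sigma=v/(2nL)$. Then
$|\psi_x'|\le nL=M\sigma$ and $0\le\psi_x''\le v=2M\sigma^2$ on $J$, and $b_2=1/(2\sqrt v)$.
Proposition~\ref{prop:boot} applies with $D\le2+2\Lambda\sqrt v$.

Let $\xi=\eps/(11\Lambda)$. By \eqref{eq:cond} and Step~1 of Appendix~\ref{app:sample}, $n^{O(\sqrt v)}$
queries give a sampler with $\KL(\hat Q_\lambda\|Q_\lambda)\le\xi^2/L^2$. Pinsker's inequality then yields
\eqref{eq:close}. Step~2 of Appendix~\ref{app:feasible} applies with grid spacing $\xi/v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needle}]
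Use $\chi$ and $c_0$ from Appendix~\ref{app:lower}, and let $b=\lfloor\ell\min\{1/2,c_0/4\}\rfloor$. A block
consists of $b$ fair tokens, followed by $\ell-b$ tokens that are all fair or all biased. The kind with the
larger tempered mass at $\lambda$ is used exactly when the first $b$ tokens equal a uniformly random key. The
model has $B$ independent blocks with independent keys, padded with fair tokens. Under $Q_\lambda$ the blocks
are independent, and each misses its key with probability at most $2^be^{-c_0(\ell-b)}\le e^{-c_0\ell/4}$.

Until a query contains the key of a given block, the answers do not depend on that key. So a decoder with
$N\le2^{b-2}$ queries emits that key with probability at most $(N+1)2^{-b}\le1/2$, on average over keys.
Relative entropy to a product law is superadditive. Hence the average of $\KL(Q\|Q_\lambda)$ is at least
$B(c_0\ell/8-\log2)$.

For (i), take $B=\lfloor n/\ell\rfloor$. Each sum in Definition~\ref{def:S} factors over blocks and padding
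tokens. The terms of one factor have arguments in an interval of length $|\im z|\,\ell\log3$, which is less
than $\pi$ for $|\im z|<1/\ell$. Thus $S(P)\le\ell$. For (ii), take $B=1$. Then $\log P$ ranges over an
interval of length at most $\ell\log3$, so every variance is at most $\ell^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Redefine $\psi_x(\lambda)=\log\E_P[e^{(\lambda-1)F(W)}\mid x]$, with $J=[1,1+\beta]$. Lemma~\ref{lem:cum},
Proposition~\ref{prop:boot} and \eqref{eq:cond} use only three facts about $F=\log P$: it can be evaluated,
it has modulus at most $nL$, and these conditional expectations have no zeros. They therefore hold for $F$.
Take $k$ to be the least power of two that is at least $\log n$, so that $D=O(\beta S+\log\log n)$. This gives
the estimate of the partition function. To sample, estimate all log-conditionals at the current prefix within
$\delta/(4n)$, with total failure probability $\delta/(2n)$. Each token is then within total variation
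$\delta/n$ of its target law.

For the lower bound, use Appendix~\ref{app:lower} with $S=1$ and $\eps=n^{-2}$. Make all tokens fair, and let
$F$ be the label reached at level $0$, so that $|F|\le K_0/2\le n/6$. A query to a model of level $0$ now
returns its label. The role of $r_0(z)$ is played by $e^z$, which has positive real part for $|\im z|<1$, and
$c_0=\beta$. The remaining argument is unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}

Part (ii) is an elementary case of complex cone contraction \citep{rugh2010}, and part (iii) is a
high-temperature argument in the spirit of \citet{dobrushin1987}. We give both for completeness. Let
$z\in\Omega_S$, where $S$ is the claimed bound. Then $|z|\le\Lambda+1$.

\begin{proof}
(i) The sum factors over positions. The terms of each factor have arguments in an interval of length
$L|\im z|<\pi$.

(ii) Split the continuation into blocks of length $k$, except that the first has length less than $2k$, and
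at least $k$ if other blocks follow. Summing over a later block applies a matrix $T$ with entries
$P(\text{block}\mid\text{previous }k\text{ tokens})^z$. Put $\kappa=\rho^{k(\Lambda+1)}$. The ratio of the moduli
of any two entries is at least $\kappa$, and their arguments have modulus at most $\delta=\kappa^2/8$.

Suppose the entries of a vector $v$ are nonzero and lie in a sector of opening $\kappa$. After a rotation,
$v_j=x_j(1+it_j)$ with $x_j>0$ and $|t_j|\le\tan(\kappa/2)$. Let $|T|$ be the matrix of moduli. The tangent of
the argument of any entry of $|T|v$ is an average of the $t_j$, with weights at least $\kappa x_j/\sum_lx_l$.
So these entries lie in a sector of opening at most $2(1-\kappa)\tan(\kappa/2)\le\kappa-\kappa^2/2$. Each entry
of $Tv$ differs from the corresponding entry of $|T|v$ by a relative error of at most $\delta/\cos(1/2)$, hence
in argument by at most $2\delta$. Thus the entries of $Tv$ are again nonzero and lie in a sector of opening
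$\kappa$.

Start from the all-ones vector and iterate. The terms of the final sum over the first block lie in a sector of
opening $\kappa+2\delta<\pi$, so no nonempty subsum vanishes.

(iii) Write $P^z$, up to a nonzero constant, as $\prod_te^{(\re z)h_t(w_t)}\prod_Ie^{f_I(w_I)}$. The functions
$f_I$ are the $z\phi_I$ and the $i(\im z)h_t$. They satisfy $\sum_{I\ni t}2^{|I|}\|f_I\|_\infty\le1/10$ for
every $t$. Pin some coordinates, omit their positive factors $e^{(\re z)h_t}$, and sum each free coordinate
over a nonempty subset of $\W$. We claim that the sum is nonzero, and that changing one pinned value
multiplies it by a number within $1/2$ of $1$. We use induction on the number of free coordinates.

If there is no free coordinate, the sum is a single nonzero term. Otherwise split it according to the value of
one free coordinate. By induction, all parts have arguments within $\pi/6$ of that of the first part. So the
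sum is nonzero, and the moduli of the parts add up to at most twice its modulus. By repeating this, the
normalized complex marginal on any set $T$ of free coordinates has total modulus at most $2^{|T|}$.

Changing the pinned value at $t$ multiplies the sum by the complex average of $\prod_{I\ni t}(1+g_I)$. Here
$g_I$ depends only on the coordinates in $I$, and $\|g_I\|_\infty\le e^{2\|f_I\|_\infty}-1\le4\|f_I\|_\infty$.
Expanding the product shows that this average differs from $1$ by at most
\[
\prod_{I\ni t}\big(1+2^{|I|}\|g_I\|_\infty\big)-1\le e^{0.4}-1<\tfrac12 .\qedhere
\]
\end{proof}

\end{document}
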